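\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,algorithm,algorithmic,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Group-Wise Monotone Learning:\\ Which Groups Can Be Protected from Retraining?}
\author{Claude}
\date{Autonomous unpublished manuscript}

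\begin{document}
\maketitle

\begin{abstract}
A lender that retrains on the data it collects would like to promise that no protected group is made worse off. Keswani, Mehrotra, and Celis prove an approximate version of this promise for disjoint groups served by separate classifiers. We ask for which families of overlapping groups it can be kept exactly, meaning that no group's expected utility ever decreases. We show that (1) a rule that protects both sides of every cutoff of one continuous attribute learns nothing; (2) if the attribute takes $N$ values, the cost of protection is $\log\log N$ examples, up to a $\log\log\log N$ factor; and (3) for any family of $k$ groups with star number $s$, the cost at accuracy $\eps$ lies between $s/\eps^2$ and $s^3/\eps^2$, up to factors polylogarithmic in $k/\eps$. Consequently, a family that is closed under complements can be protected, at a distribution-free learning rate, if and only if it is finite. The positive results extend to partial feedback, with the cost of exploration included in each group's utility.
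\end{abstract}

\section{Introduction}

Classifiers used in lending, hiring, and medicine are retrained as outcomes accumulate. Retraining can raise the overall utility and still lower the utility of a particular group. Keswani, Mehrotra, and Celis \cite{kmc} therefore treat group-wise improvement as a fairness guarantee. They study partial feedback, where outcomes are seen only for accepted applicants. Their Theorem~4.2 shows that, with high probability, each new classifier is within $\eps$ of all earlier ones on every group. The theorem concerns disjoint groups, each with its own classifier, and it measures utility only on the region that has already been explored.

Protected groups usually overlap. Suppose a bank promises that retraining will hurt neither the applicants above a given age nor those below it, whichever age a regulator chooses to examine. The bank could train one model for every possible age, but then no data is shared. With $p$ attributes of $N$ values each, this approach needs $N^p$ models. If the bank does share data, then the outcomes of younger applicants affect decisions about older ones, possibly for the worse.

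Even without groups, an exact promise is delicate. Devroye, Gy\"orfi, and Lugosi \cite[Problem 6.16]{dgl} conjectured that no universally consistent rule has a non-increasing expected error under every distribution. Pestov \cite{pestov} refuted the conjecture, and Bousquet et al.\ \cite{bousquet} showed that every classification rule can be made monotone at little cost. \emph{For which families of groups can a learner guarantee that no group's expected utility ever falls, and how much data does this guarantee cost?}

\subsection{Our Contributions}

We first show that the bank's promise cannot be kept if age is continuous. A rule that is monotone on both sides of every cutoff makes the same expected predictions after $n$ examples as it made before seeing any (Theorem~\ref{thm:rigid}). Thus the conjecture of Devroye, Gy\"orfi, and Lugosi becomes true once these groups are protected, although they form a class of VC dimension two.

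If the attribute takes $N$ values, the promise can be kept, and its cost grows very slowly. At constant accuracy, $O(\log\log N)$ examples suffice and $\Omega(\log\log N/\log\log\log N)$ are necessary (Theorem~\ref{thm:ordered}).

For an arbitrary finite family, the cost is determined up to polynomial and logarithmic factors by its \emph{star number}. This is the largest number of groups each of which has a member outside all the others (Theorem~\ref{thm:star}). For cutoffs of $p$ attributes, it replaces $N^p$ by a polynomial in $p$ and $\log N$. Together, the results settle which complement-closed families can be protected: exactly the finite ones (Corollary~\ref{cor:finite}).

Our upper bounds are procedures for replacing a deployed policy by an arbitrary candidate. Under partial feedback, they yield policies that are monotone on every group and converge to the performance of any given learner. For a suitable revenue metric, they also preserve each group's false discovery constraint (Theorem~\ref{thm:deploy}).

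\subsection{Related Works}

Besides \cite{kmc}, the closest work is on monotone learning \cite{viering,mhammedi,pestov,bousquet}, which concerns the overall risk. The transformation in \cite{bousquet} adds $O(\sqrt{\log n/n})$ to the error. Applying it separately to every cell of the Venn diagram of the groups gives group-wise monotonicity, at a sample cost proportional to the number of cells. We borrow its idea of keeping a small guaranteed improvement in reserve to pay for unlikely mistakes. Here that reserve must benefit all groups at once, and whether it exists is the central question.

Multi-group learning \cite{blum,rothblum,tosh,okoroafor} competes with the best classifier on each of many overlapping groups. Globus-Harris, Kearns, and Roth \cite{globus} also make updates group-wise monotone up to estimation error. Finite VC dimension of the family suffices for such approximate guarantees. Theorem~\ref{thm:rigid} shows that it does not suffice for the exact one. Section~\ref{sec:other} covers further connections.

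\section{Model, Groups, and Monotonicity}

Applicants are i.i.d.\ pairs $(X,Y)\in\cX\times\{0,1\}$ from an unknown distribution. The features $X$ include the protected attributes. A \emph{policy} $\pi\colon\cX\to[0,1]$ gives the probability of acceptance, and a \emph{group} is a subset of $\cX$. All sets and maps are assumed measurable. Following \cite{kmc}, let $\gamma_{ij}$ be the value of decision $i$ when the outcome is $j$. The gain from accepting is $R=\gamma_{1Y}-\gamma_{0Y}$, scaled so that $|R|\le1$.

\begin{definition}[\textbf{Group-wise Utility}]
The utility of $\pi$ on a group $g$ is $U_g(\pi)=\E[R\,\pi(X)\,\one_g(X)]$.
\end{definition}

The conditional utility of \cite{kmc} is an increasing affine function of $U_g$. \emph{Accuracy} corresponds to $R=2Y-1$. For the revenue metric $R=\alpha-\one\{Y=0\}$, the inequality $U_g(\pi)\ge0$ says that the false discovery rate (FDR) within $g$ is at most $\alpha$. Our lower bounds are stated for accuracy. Our upper bounds hold for every utility.

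\subsection{Feedback and Monotone Rules}

A \emph{learning rule} is a sequence of policies $(\pi_n)_{n\ge0}$, where $\pi_n$ is a randomized function of the first $n$ labeled examples. It uses \emph{partial feedback} if it accepts applicant $n+1$ with probability $\pi_n(X_{n+1})$ and reads only the labels of accepted applicants. Our lower bounds allow the rule to read all labels.

\begin{definition}[\textbf{Group-wise Monotonicity}]
Let $\cG$ be a family of groups with $\cX\in\cG$. A rule is \emph{$\cG$-monotone} if $\E\,U_g(\pi_n)$ is non-decreasing in $n$ for every $g\in\cG$ and every distribution.
\end{definition}

\subsection{Families of Groups}

For an attribute $z\colon\cX\to\R$, the \emph{threshold family} $\cG_z$ consists of the groups $\{z\le\tau\}$ and $\{z>\tau\}$ for $\tau\in[-\infty,\infty]$.

\begin{definition}[\textbf{Star Number}]
The star number of $\cG$ is the largest $s$ for which there are $g_1,\dots,g_s\in\cG$ and $x_1,\dots,x_s\in\cX$ with $x_i\in g_j$ if and only if $i=j$.
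\end{definition}

This is the star number of \cite{hy}, centered at the empty set as in \cite{hanneke}. A chain of nested sets contributes at most one member to a star. Hence the threshold groups of $p$ attributes have $s\le2p$.

\section{Our Framework}

Let $\pi$ be the deployed policy and $f$ a candidate. We move to $\pi+u\cdot(f-\pi)$ for a data-dependent function $u$. Give each labeled example a random sign $W$ with conditional mean $R\,(f-\pi)(X)$. The move changes $U_g$ by $\E[Wu(X)\one_g(X)]$, which we call the \emph{gain} of $u$ on $g$.

\begin{definition}[\textbf{Safe Update}]\label{def:safe}
An \emph{$\eps$-safe update} for $\cG$ is a randomized map from a fixed number of i.i.d.\ copies of $(X,W)\in\cX\times\{\pm1\}$ to a function $u\colon\cX\to[-\eps,1]$ such that, for every distribution and every $g\in\cG$,
\[
\E[Wu(X)\one_g(X)]\ \ge\ \max\{0,\ \E[W\one_g(X)]-\eps\}.
\]
The left expectation is over $u$ and a fresh pair $(X,W)$.
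\end{definition}

In expectation, the new policy is then at least as good as $\pi$, and within $\eps$ of $f$, on every group. Negative values of $u$ are needed, since every sample can arise from a distribution under which the candidate is worse everywhere. Algorithm~\ref{alg} applies safe updates in stages. It obtains unbiased examples through a uniform exploration rate that halves at each stage.

\begin{algorithm}[h]
\caption{Monotone Data Collection and Prediction}\label{alg}
\textbf{Input:} $\rho\in(0,1/2]$, a policy $\pi$ with values in $[\rho,1-\rho]$, a base rule $(f_m)$, and $\eps$-safe updates that use $n(\eps)$ examples.
\begin{algorithmic}[1]
\FOR{$j=1,2,\dots$}
\STATE Set $\eps_j=2^{-j}\rho$ and $m_j=n(\eps_j)+\lceil1/\eps_j\rceil$.
\STATE \textit{Deploy:} Flag each of the next $\lceil2m_j/\eps_j\rceil$ applicants independently with probability $2\eps_j$. Accept flagged applicants, and accept the others with probability $(\pi(X)-2\eps_j)/(1-2\eps_j)$.
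\IF{at least $2m_j$ applicants were flagged}
\STATE \textit{Learn:} Train $f_{m_j}$ on the first $m_j$ of them, and clip it to $[\eps_j,1-\eps_j]$ to obtain $f$.
\STATE \textit{Update:} Run the $\eps_j$-safe update on the next $n(\eps_j)$, and set $\pi\leftarrow\pi+u\cdot(f-\pi)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

Our first result says that, for a continuous attribute, no learner improves on any other across all threshold groups and all distributions.

\begin{restatable}[\textbf{Impossibility for a continuous attribute}]{theorem}{thmRigid}\label{thm:rigid}
Let $\pi$ and $\pi'$ be policies computed by randomized procedures from at most $n$ labeled examples. Suppose that, for accuracy, $\E\,U_g(\pi)\ge\E\,U_g(\pi')$ for every $g\in\cG_z$ and every distribution. Then under every distribution for which $z(X)$ has no atoms, $\E\,\pi(x)=\E\,\pi'(x)$ for almost every $x$.
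\end{restatable}

Take $\pi=\pi_n$ and $\pi'=\pi_0$. A $\cG_z$-monotone rule then accepts the same expected fraction of applicants when everyone repays as when everyone defaults, however much data it has. In particular, it is not consistent. If monotonicity is required only from some sample size onward, learning stops at that size. Protecting both sides is essential: the groups $\{z\le\tau\}$ alone admit safe updates (Remark~\ref{rem:nested}).

Next, we determine how the obstruction grows with the resolution of the attribute.

\begin{restatable}[\textbf{An attribute with $N$ values}]{theorem}{thmOrdered}\label{thm:ordered}
Suppose $z$ takes exactly $N\ge16$ values.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that the following holds whenever $n\log(n+1)\le c\log\log N$. For some feature distribution, every $\cG_z$-monotone rule has expected error at least $1/4$ after $n$ examples, either when all labels are $1$ or when all labels are $0$.
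\item[(b)] For $\eps\in(0,1/2]$, the family $\cG_z$ has an $\eps$-safe update with $O(\eps^{-2}\log(1/\eps)\log\log N)$ examples.
\end{enumerate}
\end{restatable}

For general families, the lower bound holds for a very modest learning goal. Call $\pi_n$ \emph{$\eps$-competitive} if, under every distribution, its expected accuracy is within $\eps$ of the better of accepting everyone and rejecting everyone. A majority vote achieves this with $O(1/\eps^2)$ examples.

\begin{restatable}[\textbf{General families}]{theorem}{thmStar}\label{thm:star}
Let $\cG$ consist of $k$ groups and have star number $s$.
\begin{enumerate}
\item[(a)] If $\eps\le1/16$ and a $\cG$-monotone rule is $\eps$-competitive after $n$ examples, then $n\ge s/(1536\,\eps^2)$. This holds even if each $\E\,U_g$ may fall by a total of $\eps/s$.
\item[(b)] For $\eps\in(0,1/2]$, the family $\cG$ has an $\eps$-safe update with
$O\bigl(s\,(s\log^3(2k)+\log(1/\eps))^2/\eps^2\bigr)$ examples.
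\end{enumerate}
\end{restatable}

Threshold families have $s=2$, so by Theorem~\ref{thm:ordered}(a) some dependence on $k$ is unavoidable. Stars and thresholds are the only obstructions for families that protect both sides of each distinction.

\begin{corollary}[\textbf{Characterization}]\label{cor:finite}
If $\cG$ is closed under complements, the following are equivalent: (i) for every $\eps>0$, some $\cG$-monotone rule is $\eps$-competitive at some sample size; (ii) $\cG$ has an $\eps$-safe update for every $\eps>0$; (iii) $\cG$ is finite.
\end{corollary}

Finally, safe updates give in-expectation counterparts of the three guarantees in \cite{kmc}. They apply to the policy that is actually deployed, including its exploration.

\begin{restatable}[\textbf{Fairness, feasibility, and convergence under partial feedback}]{theorem}{thmDeploy}\label{thm:deploy}
Algorithm~\ref{alg} uses partial feedback and satisfies the following for every distribution and every $g\in\cG$.
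\begin{enumerate}
\item[(a)] The expected utility of the deployed policy on $g$ never decreases.
\item[(b)] If $R=\alpha-\one\{Y=0\}$ and the initial policy has FDR at most $\alpha$ within $g$, then $\Pr[Y_t=0\mid\text{applicant $t$ is accepted},\,X_t\in g]\le\alpha$ for all $t$.
\item[(c)] After stage $j$, $\E\,U_g(\pi)\ge\E\,U_g(f_{m_j})-3\eps_j$.
\end{enumerate}
\end{restatable}

With a multi-group learner as the base rule, each group asymptotically does as well as under its own best classifier in a given VC class. With a universally consistent base rule, the deployed policy is universally consistent.

\textbf{Key proof technique.}
Let $\theta$ be the signed measure $\theta(B)=\E[R\one_B(X)]$. A learner's expected prediction is a polynomial in $\theta$. For the lower bound, we perturb $\theta$ along a random binary search, adding positive mass to the left of the final cutoff and negative mass to its right. The perturbation is a martingale, so it barely changes the total gain. The gains on the two sides are nonnegative, so both stay small. But the derivative of their difference is essentially the amount by which the learner has moved its policy. That amount must therefore be small too, and iterating makes it zero.

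For the upper bounds, we first build an update whose harm to $g$ is tiny and vanishes as $\theta$ vanishes on $g$. We then add a small \emph{drift} term that benefits every group by enough to cover this harm.

\section{Proofs}

Throughout, $C$ denotes an absolute constant. Other symbols are local to the proof in which they are introduced.

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{sec:rigid}

\thmRigid*

Assume $n\ge1$, and identify labels with $R\in\{\pm1\}$. For a probability measure $\mu$ and a finite signed measure $\theta$ on $\cX$, define
\[
P_{\mu,\theta}=\tfrac12(\mu+\theta)\otimes\delta_{+1}+\tfrac12(\mu-\theta)\otimes\delta_{-1},
\qquad
F(\mu,\theta)(x)=\int\bigl(\pi(x;S)-\pi'(x;S)\bigr)\,dP_{\mu,\theta}^{\otimes n}(S),
\]
where internal randomness has been averaged out. Write $\ip{\theta}{F}=\int F\,d\theta$, and let $\|\theta\|$ be the total variation norm. Then $|F|\le(1+\|\theta\|)^n$, and $F$ is a polynomial of degree at most $n$ along every line in $(\mu,\theta)$. When $|\theta|\le\mu$, the measure $P_{\mu,\theta}$ is a distribution, and the hypothesis reads
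\begin{equation}\label{eq:hyp}
\ip{\theta\one_g}{F(\mu,\theta)}\ge0\qquad\text{for all }g\in\cG_z .
\end{equation}

We use three classical facts \cite{be}. If a real polynomial $p$ has degree at most $d$ and $|p|\le1$ on $[-1,1]$, then $|p'(0)|\le d$ (Bernstein), $|p'|\le d^2$ on $[-1,1]$ (Markov), and $|p(y)|\le(2|y|)^d$ for $|y|\ge1$ (Chebyshev). Set
\[
d=n+1,\qquad\Gamma=(120d)^n,\qquad\sigma=\frac1{3200\,d^4\Gamma},\qquad A=20d\sigma,\qquad\Delta=30\,d^5\Gamma^2 .
\]

Take a complete binary tree with $\Delta$ levels. Order its nodes so that each comes after its left subtree and before its right subtree. Give a node $v$ on level $i\in\{1,\dots,\Delta\}$ the weight $\nu_v=2^{1-i}/\Delta$. These weights sum to one.

\begin{definition}
Let $\cP,\cP'$ be sets of probability measures on $\cX$. We say $\cP'$ \emph{refines} $\cP$ if, for each $\lambda\in\cP$, one can partition $\R$ into intervals $I_v$, open on the left and arranged in the order of the nodes, so that:
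(i) $\lambda(z\in I_v)=\nu_v$ and $\lambda_v:=\lambda(\,\cdot\mid z\in I_v)\in\cP'$;
(ii) conditioning any member of $\cP'$ on an event $\{z\in I_v\}$ of positive probability gives a member of $\cP'$.
\end{definition}

Let $B_\cP(\rho)$ be the set of finite sums $\sum_ic_i\lambda_i$ with $\lambda_i\in\cP$ and $\sum_i|c_i|\le\rho$. Define
\[
\Lambda(\cP)=\sup\bigl\{|\ip{\lambda}{F(\mu,\theta)}|:\ \lambda\in\cP,\ \theta\in B_\cP(\sigma),\ \mu\text{ any probability measure}\bigr\}.
\]
Note that $\Lambda(\cP)\le(1+\sigma)^n\le2$. The theorem rests on the following contraction.

\begin{lemma}\label{lem:contract}
If \eqref{eq:hyp} holds whenever $|\theta|\le\mu$, and $\cP'$ refines $\cP$, then $\Lambda(\cP)\le\Lambda(\cP')/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rigid} assuming Lemma~\ref{lem:contract}]
Let $\cP$ consist of all probability measures under which $z$ has no atoms. Cutting at quantiles shows that $\cP$ refines itself. Hence $\Lambda(\cP)=0$.

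Let $\mu\in\cP$ and $|\theta|\le\mu$. Then $\theta\in B_\cP(1)$. For each $\lambda\in\cP$, the polynomial $y\mapsto\ip{\lambda}{F(\mu,y\theta)}$ vanishes on $[-\sigma,\sigma]$, so it vanishes at $y=1$. If $\{F(\mu,\theta)>0\}$ or $\{F(\mu,\theta)<0\}$ had positive $\mu$-measure, taking $\lambda$ to be $\mu$ conditioned on that set would give a contradiction.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:contract}}

Write $\Lambda=\Lambda(\cP')$ and $B=B_{\cP'}$. By (i), $B_\cP(\sigma)\subseteq B(\sigma)$. Chebyshev's bound along rays gives
\begin{equation}\label{eq:ball}
|\ip{\theta''}{F(\mu,\theta')}|\le\rho\,\Gamma\Lambda\qquad\text{for all }\theta''\in B(\rho),\ \theta'\in B(3A),\text{ and all }\mu .
\end{equation}

Fix $\mu$, $\theta\in B_\cP(\sigma)$, and $\lambda\in\cP$ with its intervals $I_v$. Draw independent uniform signs $e_1,\dots,e_\Delta$. Start at the root $v_1$, and from $v_i$ go right if $e_i=+1$ and left otherwise. The walk ends in a gap of the node order. This gap defines a group $g=\{z\le\tau\}$ such that $\lambda_{v_i}$ is carried by $g$ if $e_i=+1$ and by $g^c$ otherwise. Put
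\[
\xi=\frac1\Delta\sum_{i=1}^\Delta e_i\lambda_{v_i},\qquad h=\one_g-\one_{g^c},\qquad\theta_y=\theta+yA\xi\quad(|y|\le1).
\]
Then $\theta_y\in B(2A)$ and $\E[h\xi]=\sum_v\nu_v\lambda_v=\lambda$. By (ii), multiplication by $h$ preserves each $B(\rho)$. Define two polynomials of degree at most $d$:
\[
H(y)=\E\ip{\theta_y}{F(\mu,\theta_y)},\qquad G(y)=\E\ip{h\theta_y}{F(\mu,\theta_y)} .
\]

\paragraph{Step 1 ($|G(y)|\le H(y)+2\sigma\Lambda$):}
Fix the signs and let $\zeta=\|\theta_y\|\le2A\le1$. We may assume $\zeta>0$. The probability measure $\mu'=(1-\zeta)\mu+|\theta_y|$ dominates $|\theta_y|$. Applying \eqref{eq:hyp} to $g$ and $g^c$ gives
\[
|\ip{h\theta_y}{F(\mu',\theta_y)}|\le\ip{\theta_y}{F(\mu',\theta_y)} .
\]
Along the segment $(1-t)\mu+t|\theta_y|/\zeta$, $t\in[0,1]$, both pairings are polynomials of degree at most $n$. By \eqref{eq:ball} they are bounded by $2A\Gamma\Lambda$. By Markov's bound, moving from $t=\zeta$ to $t=0$ changes each by at most
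\[
2n^2\cdot2A\Gamma\Lambda\cdot\zeta\le8n^2A^2\Gamma\Lambda\le\sigma\Lambda .
\]
Now take expectations.

\paragraph{Step 2 ($H(y)\le2\sigma\Lambda$):}
Let $\Psi(\theta')=\ip{\theta'}{F(\mu,\theta')}$. For $\theta'\in B(2A)$, the polynomial $t\mapsto\Psi(\theta'+tA\lambda_v)$ is bounded by $3A\Gamma\Lambda$ on $[-1,1]$. Its second derivative there is therefore bounded by $3d^4A\Gamma\Lambda$.

Add the terms of $yA\xi$ to $\theta$ one at a time. The node $v_i$ is determined by $e_1,\dots,e_{i-1}$, so the first-order change at step $i$ has mean zero. Each step thus raises $\E\Psi$ by at most $3d^4A\Gamma\Lambda/(2\Delta^2)$. Since $H(0)\le\sigma\Lambda$,
\[
H(y)\le\sigma\Lambda+\frac{3d^4A\Gamma\Lambda}{2\Delta}\le2\sigma\Lambda .
\]

\paragraph{Step 3 (Completing the proof):}
By Steps 1 and 2, $|G|\le4\sigma\Lambda$ on $[-1,1]$. Bernstein's bound gives $|G'(0)|\le4d\sigma\Lambda=A\Lambda/5$. Let $F'[\cdot]$ be the derivative of $F$ in its second argument at $(\mu,\theta)$. Then
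\[
G'(0)/A=\ip{\lambda}{F(\mu,\theta)}+\E\ip{h\theta}{F'[\xi]} .
\]
To bound the last term, use (ii) to write $\theta=\sum_w\theta^w$, where $\theta^w\in B(\rho_w)$ is carried by $\{z\in I_w\}$ and $\sum_w\rho_w\le\sigma$. By \eqref{eq:ball} and Bernstein's bound, $|\ip{\theta^w}{F'[\lambda_v]}|\le\rho_wn\Gamma\Lambda/A$. So $\ip{\theta^w}{F'[\xi]}$ is an average of $\Delta$ martingale differences of at most this size. As $h$ is constant on each piece, orthogonality gives
\[
\E|\ip{h\theta}{F'[\xi]}|\le\sum_w\E|\ip{\theta^w}{F'[\xi]}|\le\frac{\sigma n\Gamma\Lambda}{A\sqrt\Delta}\le\frac\Lambda{20}.
\]
Hence $|\ip{\lambda}{F(\mu,\theta)}|\le\Lambda/5+\Lambda/20\le\Lambda/2$. \qed

\subsection{Proof of Theorem~\ref{thm:ordered}}

\thmOrdered*

We may assume that the values of $z$ are $1,\dots,N$.

\subsubsection{Proof of part (a)}

The case $n=0$ is trivial. Otherwise use the notation of Section~\ref{sec:rigid} with $\pi=\pi_n$ and $\pi'=\pi_0$. Let $b=2^\Delta-1$ and $J=\lceil n\log_2(2/\sigma)\rceil+3$. Since $\log(J\Delta)\le Cn\log(n+1)$, the hypothesis gives $b^J\le N$ if $c$ is small enough.

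Choose one feature vector for each of the first $b^J$ values. Identify these, in lexicographic order, with words of length $J$ whose letters are tree nodes. Let $\lambda=\nu^{\otimes J}$, and let $\cP_j$ consist of the conditional laws of $\lambda$ given the first $j$ letters. Members of $\cP_j$ live on consecutive blocks of values, and $\cP_{j+1}$ refines $\cP_j$. By Lemma~\ref{lem:contract}, $\Lambda(\cP_0)\le2^{1-J}$. Chebyshev's bound gives
\[
|\ip{\lambda}{F(\lambda,\pm\lambda)}|\le(2/\sigma)^n2^{1-J}\le1/4 .
\]
Let $a$ be the expected acceptance rate of $\pi_0$ under $\lambda$. The expected error of $\pi_n$ is at least $3/4-a$ when all labels are $1$, and at least $a-1/4$ when all labels are $0$. One of these is at least $1/4$. \qed

\subsubsection{Proof of part (b)}

We need two lemmas, proved below. The first discards the part of an update that is harmful on some test set. It is also used for Theorem~\ref{thm:star}.

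\begin{lemma}[Cleaning]\label{lem:clean}
Let $\cT$ be a finite family of sets, $\nu\in(0,1/18]$, $\delta\in(0,1)$, and $\xi\ge\log(4|\cT|^2/\delta)/(\nu n)$. From $n$ examples one can compute $c\colon\cX\to[0,1]$ such that, with probability at least $1-\delta$, all $T\in\cT$ satisfy
\[
\E[Wc\,\one_T]\ge4\nu\,\E[c\,\one_T]-\xi
\qquad\text{and}\qquad
\E[W(1-c)\one_T]\le14\nu+\xi .
\]
\end{lemma}

The second supplies the drift. Write $\theta_i=\E[W\one\{z=i\}]$, and write $\theta(I)=\sum_{i\in I}\theta_i$.

\begin{lemma}[Drift]\label{lem:drift}
For some integer $r=O(\log\log N)$ with $r\ge2$, one can compute from $r$ examples a function $u_{\rm drift}\colon\{1,\dots,N\}\to[-1,1]$ whose expected gain on every $g\in\cG_z$ is at least $e^{-Cr}|\theta(g)|^r$.
\end{lemma}

\paragraph{Step 1 (Potentials):}
Call a polynomial $v(\ba,\bb)$ on $\R^N\times\R^N$ a \emph{potential} if $v(0,\bb)=0$ and $v(\ba,\bb)+v(\bb,\ba)$ depends only on $\ba+\bb$. For $t\in[i-1,i]$, let
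\[
\ba(t)=(\theta_1,\dots,\theta_{i-1},(t-i+1)\theta_i,0,\dots,0),\qquad\bb(t)=\theta-\ba(t).
\]
Define
\[
F_v(i)=\int_{i-1}^i(\partial_{\ba_i}v-\partial_{\bb_i}v)(\ba(t),\bb(t))\,dt .
\]
By the chain rule, $\sum_{i\le j}\theta_iF_v(i)=v(\ba(j),\bb(j))$. The remaining sum is $v(\theta,0)-v(\ba(j),\bb(j))=v(\bb(j),\ba(j))$. So an unbiased estimator of $F_v$ has expected gain
\begin{equation}\label{eq:pot}
v(\theta\one_g,\theta\one_{g^c})\qquad\text{on every }g\in\cG_z .
\end{equation}

\paragraph{Step 2 (A test that vanishes to high order):}
Let $n\ge2r/\eps$. Let $\chi(y)$ be the probability that $n$ independent signs of mean $y$ have average at least $2\eps$. Put $\delta=(en/r)^re^{-\eps^2n/8}$. We can take $n=O(r\eps^{-2}\log(1/\eps))$ so that
\begin{equation}\label{eq:delta}
2\delta\eps^{-r}\le\eps e^{-Cr},
\end{equation}
where $C$ is the constant of Lemma~\ref{lem:drift}.

The probability defining $\chi$ is multilinear in the $n$ means. A mixed derivative in $j$ of them is bounded by the probability that the other $n-j$ signs sum to at least $2\eps n-j$. So Hoeffding's inequality gives
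\[
|\chi^{(j)}(y)|/j!\le\tbinom nj e^{-\eps^2n/8}\qquad(j\le r,\ -1\le y\le\eps).
\]
These bounds sum to at most $\delta$. Let $\psi$ be $\chi$ minus its Taylor polynomial of degree $r-2$ at zero. Estimating $y^j$ by a product of $j$ signs shows that $\psi(y)$ has an unbiased estimator with values in $[-\delta,1+\delta]$. Moreover,
\[
|\psi(y)|\le\delta|y|^{r-1}\ \text{ on }[-1,\eps],\qquad\psi(y)\ge1-2\delta\ \text{ on }[3\eps,1].
\]

\paragraph{Step 3 (The main term):}
Let $a$ and $b$ be the coordinate sums of $\ba$ and $\bb$. Then
\[
v(\ba,\bb)=\int_0^a\psi(y)\,\psi(a+b-y)\,dy
\]
is a potential, and $\partial_{\ba_i}v-\partial_{\bb_i}v=\psi(a)\psi(b)$.

An example yields a sign of mean $a(t)$ as follows. Keep $W$ if $z<i$, keep it with probability $t-i+1$ if $z=i$, and otherwise use a fresh uniform sign. Signs of mean $b(t)$ are obtained symmetrically. Multiplying two independent estimators at a uniform $t\in[i-1,i]$ gives an unbiased estimator $u_{\rm main}(i)\in[-2\delta,1+3\delta]$ of $F_v(i)$.

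Now let $a=\theta(g)$ and $b=\theta(g^c)$. All arguments of $\psi$ in the integral lie in $[-1,1]$. If $a\le\eps$, then $|v|\le2\delta|a|^r$. If $a>\eps$, then $v\ge-2\delta$, because the integrand is at least $-2\delta$. Also, the integrand is at least $1-4\delta$ when $3\eps\le y\le a+b-3\eps$. Therefore
\[
v\ge-2\delta\eps^{-r}|a|^r\qquad\text{and}\qquad v\ge\min\{a,a+b\}-6\eps-6\delta .
\]
Set $u'=(u_{\rm main}+\eps u_{\rm drift})/(1+4\eps)$, which takes values in $[-3\eps,1]$. By \eqref{eq:pot}, \eqref{eq:delta}, and Lemma~\ref{lem:drift}, its expected gain on $g$ is at least
\begin{equation}\label{eq:uprime}
\max\bigl\{0,\ \theta(g)+\min\{0,\theta(g^c)\}-O(\eps)\bigr\}.
\end{equation}

\paragraph{Step 4 (Completing the proof):}
It remains to make $\theta(g^c)$ nearly nonnegative. Draw $O(\eps^{-2}\log(1/\eps))$ examples, and let $\cT$ consist of the threshold groups at their $z$-values and at $\pm\infty$. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-\eps$ every $g\in\cG_z$ differs from some $T\in\cT$ in mass at most $\eps$.

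Apply Lemma~\ref{lem:clean} with $\nu=\eps/18$, $\xi=\eps$, and failure probability $\eps$. On fresh examples, replace $W$ by a sign of mean $c(X)W$, compute $u'$, and return $u(x)=c(x)u'(z(x))$.

Given $c$, the bound \eqref{eq:uprime} holds with $\theta(g)=\E[Wc\,\one_g]$. So the expected gain is always nonnegative. With probability at least $1-2\eps$, we also have $\theta(g^c)\ge-O(\eps)$ and $\theta(g)\ge\E[W\one_g]-O(\eps)$. The update is therefore $O(\eps)$-safe, and rescaling $\eps$ finishes the proof. \qed

\begin{remark}\label{rem:nested}
The one-sided groups $\{z\le\tau\}$ need no drift, even for real-valued $z$. Break ties in $z$ at random, and let $a(t)$ be the integral of $W$ up to quantile $t$. Use $\psi=\chi-\chi(0)$, which is non-decreasing and vanishes at zero. Let $u(x)$ estimate $\psi(a(t))$ at the quantile of $x$, which requires only comparisons with $x$. Since $a(t)$ is Lipschitz, the expected gain on such a group $g$ is $\int_0^{\theta(g)}\psi$. With $O(\eps^{-2}\log(1/\eps))$ examples, this is at least $\max\{0,\theta(g)-O(\eps)\}$.
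\end{remark}

\subsubsection{Proof of Lemma~\ref{lem:drift}}

We build a low-degree polynomial that approximates a power of the largest interval sum of $\theta$. We then divide it between the two sides of a cutoff so that both shares are nonnegative.

\paragraph{Step 1 (A polynomial proxy for a norm):}
Let $\ell=\lfloor\log_2N\rfloor+1$. Let $J_i=(i-2^h,i]$, where $2^h$ is the largest power of two dividing $i$ \cite{fenwick}. Each point lies in at most $\ell$ of these intervals, and the map $i\mapsto i-|J_i|$ reaches $0$ within $\ell$ steps. Write $S_i=\theta_1+\dots+\theta_i$, with $S_0=0$. Put $w_i=\theta(J_i)^2$ for $i\ge1$, and put $w_0=Q:=\sum_{i\ge1}w_i$. For $0\le i,j\le N$ and an integer $D\ge3$, define
\[
q_{ij}(\theta)=\frac{Q}{100\ell}+(S_i-S_j)^2,\qquad
\|\theta\|_*^2=\max_{i,j}q_{ij}(\theta),\qquad
H(\theta)=\sum_{i,j}w_iw_j\,q_{ij}(\theta)^D .
\]
We claim that
\begin{equation}\label{eq:H}
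(100\ell)^{-4}\,0.96^D\,\|\theta\|_*^{2D+4}\ \le\ H(\theta)\ \le\ (200\ell)^2\,\|\theta\|_*^{2D+4}.
\end{equation}
The upper bound holds because $\sum_iw_i=2Q\le200\ell\|\theta\|_*^2$.

For the lower bound, scale so that $\|\theta\|_*=1$. Cauchy--Schwarz gives $S_i^2\le\ell Q$, so $w_0\ge1/(5\ell)$. Start from a maximizing pair $(i,j)$. While $i>0$ and $|\theta(J_i)|<1/(100\ell)$, replace $i$ by $i-|J_i|$. This changes $S_i$ by at most $1/100$ in total, and it ends with $w_i\ge(100\ell)^{-2}$. Do the same for $j$. The resulting pair has $\sqrt{q_{ij}}\ge0.98$, which proves \eqref{eq:H}.

From now on, inequalities refer to $\ba=\theta\one_g$ and $\bb=\theta\one_{g^c}$ with $g\in\cG_z$. Every interval sum of $\ba$ is an interval sum of $\theta$, and at most $\ell$ intervals $J_i$ straddle the cutoff. Hence $\|\ba\|_*^2\le1.01\|\theta\|_*^2$, and likewise for $\bb$. By \eqref{eq:H},
\begin{equation}\label{eq:Gamma}
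H(\ba),\,H(\bb)\le\Gamma H(\theta),\qquad\text{where }\Gamma=C\ell^6\,1.06^D .
\end{equation}

\paragraph{Step 2 (An approximate split):}
Let $p(y)=3y^2-2y^3$. Then $p(y)+p(1-y)=1$, and $p(y)\ge0$ for $y\le3/2$. Let $q_{ij}(\cdot,\cdot)$ be the symmetric bilinear form of $q_{ij}$. With $\theta=\ba+\bb$, define the polynomial
\[
v_0(\ba,\bb)=\sum_{i,j}w_i(\theta)w_j(\theta)\,q_{ij}(\theta)^D\,p(y_{ij}),\qquad y_{ij}=\frac{q_{ij}(\ba,\theta)}{q_{ij}(\theta)} .
\]
It satisfies $v_0(0,\bb)=0$ and $v_0(\ba,\bb)+v_0(\bb,\ba)=H(\theta)$.

A term can be negative only if $y_{ij}>3/2$. In that case Cauchy--Schwarz gives $q_{ij}(\theta)\le\|\ba\|_*^2/y_{ij}^2$, so
\[
q_{ij}(\theta)^Dp(y_{ij})\ge-2y_{ij}^{3-2D}\|\ba\|_*^{2D}\ge-7\,(4/9)^D\|\ba\|_*^{2D}.
\]
If even one such term exists, then also $\sum_iw_i(\theta)\le200\ell\,q_{ij}(\theta)\le200\ell\|\ba\|_*^2$. Summing and using \eqref{eq:H},
\[
v_0(\ba,\bb)\ge-\eta H(\ba),\qquad\text{where }\eta=C\ell^6\,0.47^D .
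\]
Since $1.06\cdot0.47<1/2$, we can choose $D=\Theta(\log\ell)$ with $\eta\Gamma\le1/4$.

\paragraph{Step 3 (An exact split):}
Define
\[
v_1(\ba,\bb)=v_0(\ba,\bb)\,\bigl[2\Gamma H(\theta)-H(\ba)-H(\bb)\bigr]+H(\theta)H(\ba).
\]
This is a potential, because $v_1(0,\bb)=0$ and $v_1(\ba,\bb)+v_1(\bb,\ba)=2\Gamma H(\theta)^2$. It is homogeneous of degree $r=4D+8$. By \eqref{eq:Gamma}, the bracket lies in $[0,2\Gamma H(\theta)]$. Both $\|\theta\|_*$ and $\|\ba\|_*$ are at least $|\theta(g)|$. Hence
\[
v_1(\ba,\bb)\ge(1-2\eta\Gamma)H(\theta)H(\ba)\ge e^{-O(r)}|\theta(g)|^r .
\]

\paragraph{Step 4 (Estimation):}
Say that a homogeneous polynomial of degree $m$ has \emph{size} at most $B$ if it can be written as $\sum\kappa(i_1,\dots,i_m)\theta_{i_1}\cdots\theta_{i_m}$ with $|\kappa|\le B$. It then has the unbiased estimator $\kappa(z(X_1),\dots,z(X_m))W_1\cdots W_m$, which is bounded by $B$. Define size in the same way for polynomials in $(\ba,\bb)$. Size is subadditive and submultiplicative. A partial derivative multiplies it by at most $m$. Substituting $\ba(t),\bb(t)$ takes convex combinations of the coefficients, so it does not increase size.

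The forms $q_{ij}$ have size at most $2$. For each fixed pair of indices, the coefficients of $w_0,\dots,w_N$ are nonnegative and sum to at most $2\ell$. Hence $H$ and $v_0$ have size at most $20\ell^22^D$. It follows that $v_1$ and each $F_{v_1}(i)$ have size $e^{O(r)}$. Divide the estimator of $F_{v_1}$ by this bound, and apply \eqref{eq:pot}. \qed

\subsubsection{Proof of Lemma~\ref{lem:clean}}

This is the sleeping-experts reduction of \cite{blum,tosh}, with the multiplicative update of \cite{cms}. Keep weights $\omega_{T,b}$ for $T\in\cT$ and $b\in\{0,1\}$, all initially $1$. At time $t$, let
\[
c_t(x)=\frac{\sum_{T\ni x}\omega_{T,1}}{\sum_{T\ni x}(\omega_{T,0}+\omega_{T,1})},
\]
with $c_t(x)=0$ if no $T$ contains $x$. Then multiply $\omega_{T,b}$ by $1+\nu r_t$, where $r_t=\one_T(X_t)(W_t-9\nu)(b-c_t(X_t))$. This preserves the total weight, so $\prod_t(1+\nu r_t)\le2|\cT|$.

Let $\E_t$ denote expectation given the past. The product $\prod_t(1+\nu r_t)^{-1}/\E_t[(1+\nu r_t)^{-1}]$ has mean one. With probability at least $1-\delta$, it is at most $2|\cT|/\delta$ for all $(T,b)$. On this event, the inequality $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$ gives
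\[
\frac1n\sum_t\E_t[r_t-2\nu r_t^2]\le\xi .
\]
Finally, $2r_t^2\le5\,\one_T(X_t)|b-c_t(X_t)|$. With $c=\frac1n\sum_tc_t$, the cases $b=0$ and $b=1$ give the two claims. \qed

\subsection{Proof of Theorem~\ref{thm:star}}

\thmStar*

\subsubsection{Proof of part (a)}

Let $X$ be uniform on the points $x_1,\dots,x_s$ of a star, and let $a_i=\E\,\pi_0(x_i)$. Assume the $a_i$ average at most $1/2$; the other case is symmetric. Let $P$ have $\E[R\mid x_i]=\beta:=8\eps$ for all $i$. Let $P_i$ be the same with the sign reversed at $x_i$.

Under $P$, competitiveness forces the numbers $\E\,\pi_n(x_i)$ to average at least $7/8$. Under $P_i$, we have $U_{g_i}(\pi)=-\beta\pi(x_i)/s$. So a loss of at most $\eps/s$ forces $\E\,\pi_n(x_i)\le a_i+1/8$.

Since $\mathrm{KL}(P\|P_i)\le3\beta^2/s$, Pinsker's inequality shows that $\E\,\pi_n(x_i)$ differs between $P$ and $P_i$ by at most $\sqrt{3\beta^2n/(2s)}$. This quantity must be at least $1/4$, which gives the claim. \qed

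\subsubsection{Proof of part (b)}

Let $\cU$ be the family of unions of groups, including $\emptyset$. A minimal subfamily with a given union is a star. So every union of groups is a union of at most $s$ of them, and $|\cU|\le M:=(k+1)^s$.

A \emph{cell} is a class of points that belong to the same groups. The cell of $x$ is determined by the union of the groups that miss $x$, so there are at most $M$ cells. We replace each $X$ by its cell, and write $\theta(B)=\E[W\one_B]$. Let $\cG_x$ be the family of groups containing $x$. We need a short inclusion--exclusion formula, in the spirit of Goaoc et al.\ \cite{goaoc}, whose random-ordering argument we follow.

\begin{lemma}\label{lem:ie}
For each $x$ there is a collection $\mathcal J_x\ni\emptyset$ of at most $K=\exp(O(s\log^3(2k)))$ subfamilies of $\cG_x$ such that every $\phi\colon\cU\to\R$ satisfies
\[
\sum_{J\subseteq\cG_x}(-1)^{|J|}\phi\Bigl(\bigcup J\Bigr)=\sum_{J\in\mathcal J_x}(-1)^{|J|}\phi\Bigl(\bigcup J\Bigr).
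\]
\end{lemma}

\begin{proof}
Order $\cG_x$ at random as $g_1,g_2,\dots$, and let $b=\lceil3\log(2kM)\rceil$. Fix $U\in\cU$ and $i\ge2$. Consider the event that $U$ contains no group of index less than $i$, but contains more than $b$ groups with index in $[i,2i)$. Conditioning on the set of groups with index less than $2i$ shows that its probability is at most $(2/3)^b$. By a union bound, there is an order in which none of these events occurs. Fix such an order.

Call $j$ a \emph{witness} for $J$ if $g_j$ is contained in the union of the members of $J$ with larger index. Adding or removing the largest witness flips the sign of $J$, and preserves both its union and its largest witness. So all subfamilies with a witness cancel. Let $\mathcal J_x$ consist of the others.

Let $g_i\in J\in\mathcal J_x$. The union of the members of $J$ with index at least $i$ contains no earlier group. Hence $J$ has at most $b$ members with index in $[i,2i)$. So $|J|\le b(1+\log_2k)$, and we can take $K=(k+1)^{b(1+\log_2k)}$.
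\end{proof}

Set $\nu=\eps/60$. For an integer $L$, set
\[
n=\lceil13000\,sL^2/\eps^2\rceil,\qquad\xi=\frac{2L}{\nu n},\qquad\kappa=30KMn^22^{-L}.
\]
Choose $L=O(s\log^3(2k)+\log(1/\eps))$ so that $L\ge\log(4M^6)$ and $\kappa\le\eps/20$. The update uses two samples of size $n$.

\paragraph{Step 1 (Exponentially small harm):}
Apply Lemma~\ref{lem:clean} to the first sample, with $\delta=e^{-L}$ and
\[
\cT=\{(U\cap U')\setminus U'':U,U',U''\in\cU\}.
\]
Write $w(T)=\E[Wc\,\one_T]$ and $m(T)=\E[c\,\one_T]$. Let $\widehat w(T)$ be the average of $(W-\nu)c\,\one_T$ over the second sample. This variable has second moment at most $2m(T)$. By the exponential moment method with parameter $\nu$, with probability at least $1-2M^3e^{-2L}\ge1-e^{-L}$,
\[
|\widehat w(T)-w(T)+\nu m(T)|\le2\nu m(T)+\xi\qquad\text{for all }T\in\cT.
\]
Suppose this and the conclusion of Lemma~\ref{lem:clean} both hold. Since $0\le\nu m(T)\le(w(T)+\xi)/4$, every $T\in\cT$ satisfies
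\begin{equation}\label{eq:tests}
w(T)\ge-\xi,\qquad
\widehat w(T)\ge4\xi\ \Rightarrow\ w(T)\ge2\xi,\qquad
\widehat w(T)<4\xi\ \Rightarrow\ w(T)\le23\xi .
\end{equation}
Define
\[
A_0=\cX,\qquad
A_{i+1}=A_i\setminus\bigcup\{g\in\cG:\widehat w(g\cap A_i)<4\xi\},\qquad
u_0=c\sum_{i=1}^L2^{i-L-1}\one_{A_i}.
\]
Each $A_i$ is the complement of a member of $\cU$. The gain of $u_0$ on $g$ is $\sum_{i=1}^L2^{i-L-1}w(g\cap A_i)$.

For nonempty $g$, let $j\le L$ be the last index with $g\cap A_j\neq\emptyset$. By \eqref{eq:tests}, $w(g\cap A_i)\ge2\xi$ for $i<j$, and $w(g\cap A_j)\ge-\xi$. If $j\ge2$, layer $j-1$ pays for layer $j$, so the gain is nonnegative. If $j\le1$, the gain is at least $-2^{-L}$.

For accuracy, note that at most $s$ of the groups removed from $A_i$ cover $A_i\setminus A_{i+1}$. Remove them in turn. Each has $w(g\cap A_i)\le23\xi$, and its overlap within $A_i$ with the earlier ones is a test set. So $w(A_i\setminus A_{i+1})\le24s\xi$. For any $g\in\cG$ and $i\le L$, we obtain
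\[
w(g\cap A_i)=w(g)-w(A_i^c)+w(A_i^c\setminus g)\ge\theta(g)-14\nu-26sL\xi\ge\theta(g)-\eps/2 .
\]
The two events fail with total probability at most $2e^{-L}$. Hence the expected gain of $u_0$ on $g$ is at least
\begin{equation}\label{eq:u0}
\max\{0,\ \theta(g)-\eps/2\}-3\cdot2^{-L}.
\end{equation}

\paragraph{Step 2 (Exact cancellation):}
Fix any data and any $x\in g\in\cG$. Suppose that, in the second sample, all but $j$ of the labels in $g$ are replaced by independent uniform signs. We can have $u_0(x)>0$ only if $\widehat w(g)\ge4\xi$. Since $\cosh(\nu c)\le e^{\nu^2c}$ and $e^\nu\le2$, we have $\E\,e^{\nu n\widehat w(g)}\le2^j$. Thus, over these signs alone,
\begin{equation}\label{eq:signs}
\E\,u_0(x)\le2^{j-L}.
\end{equation}

For $U\in\cU$, let $u_0^U(x)$ be the average of $u_0(x)$ over all ways of resetting the labels in $U$, in both samples. Define
\[
u_1(x)=\sum_{J\subseteq\cG_x}(-1)^{|J|}\,u_0^{\bigcup J}(x).
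\]
By Lemma~\ref{lem:ie} and \eqref{eq:signs} with $j=0$, we have $|u_1-u_0|\le K2^{-L}$ for all data.

Let $P$ be the distribution of $(X,W)$. Let $P^U$ be obtained from it by making the labels in $U$ uniform. Then $\E_Pu_0^U=\E_{P^U}u_0$. Pairing $J$ with $J\cup\{g\}$ shows that
\begin{equation}\label{eq:zero}
\E_{P^g}\,u_1(x)=0\qquad\text{for all }x\in g .
\end{equation}

\paragraph{Step 3 (The harm is quadratic):}
Let $\zeta=\sum_{a\subseteq g}|\theta(a)|$, where the sum is over cells. We claim that the expected gain of $u_1$ on $g$ is at least $-\kappa\zeta^2/M$. If $\zeta>1/n$, this follows from \eqref{eq:u0}, which gives the lower bound $-(K+3)2^{-L}$.

Suppose $\zeta\le1/n$. From each cell $a\subseteq g$, split off mass $|\theta(a)|$ of its majority label. This writes $P=(1-\zeta)P_0+\zeta P_1$, where $P_0$ has uniform labels on every cell of $g$. Also, $P^g=(1-\zeta)P_0+\zeta P_1^g$.

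Let $j$ be the number of the $2n$ examples drawn from the second component. When $j=0$, the data has the same law under $P$ and $P^g$. Otherwise \eqref{eq:signs} applies under both. Hence, for $x\in g$,
\[
|\E_Pu_0(x)-\E_{P^g}u_0(x)|\le2^{-L}\bigl((1+\zeta)^{2n}-(1-\zeta)^{2n}\bigr)\le30n\zeta\,2^{-L}.
\]
The same bound holds with any $P^U$ in place of $P$, because its value of $\zeta$ is no larger. Summing over $\mathcal J_x$ and using \eqref{eq:zero} gives $|\E_Pu_1(x)|\le30Kn\zeta2^{-L}$. Multiplying by $|\theta(a)|$ and summing over the cells of $g$ proves the claim.

\paragraph{Step 4 (Completing the proof):}
Return
\[
u(x)=\frac{u_1(x)+\kappa\,W_1\one\{X_1\text{ is in the cell of }x\}}{1+2\kappa}\ \in\ [-2\kappa,1].
\]
The added term has expected gain $\kappa\sum_{a\subseteq g}\theta(a)^2\ge\kappa\zeta^2/M$. By Step 3, the expected gain of $u$ is nonnegative. By \eqref{eq:u0}, it is also at least $\theta(g)-\eps/2-3\kappa\ge\theta(g)-\eps$. \qed

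\subsection{Proofs of Theorem~\ref{thm:deploy} and Corollary~\ref{cor:finite}}

\thmDeploy*

\begin{proof}
By induction, $\pi$ has values in $[2\eps_j,1-2\eps_j]$ at the start of stage $j$. Indeed, where $u\ge0$ the update is a convex combination of $\pi$ and $f$, and elsewhere it moves $\pi$ by at most $\eps_j$. So Step 3 of the algorithm is well defined and deploys exactly $\pi$.

Given the flags and the earlier stages, the flagged examples are i.i.d.\ from the population. Definition~\ref{def:safe}, applied conditionally on $\pi$ and $f$, gives (a). Part (b) restates that $\E\,U_g$ stays nonnegative.

For (c), the number of flags has mean at least $4m_j$ and variance at most its mean. It is therefore below $2m_j$ with probability at most $1/m_j\le\eps_j$. This event, the clipping, and the update each cost at most $\eps_j$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
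Theorem~\ref{thm:star}(b) shows that (iii) implies (ii). Theorem~\ref{thm:deploy}, with majority vote as the base rule, shows that (ii) implies (i).

Suppose $\cG$ is infinite, so that $A_0=\cX$ contains infinitely many cells. Given $A_{i-1}$, choose a group $g_i$ that splits it. By passing to the complement if necessary, ensure that $A_i=A_{i-1}\setminus g_i$ still contains infinitely many cells. Pick $x_i\in A_{i-1}\cap g_i$. Then $x_j\notin g_i$ for $j>i$.

Color each pair $i<j$ according to whether $x_i\in g_j$. By Ramsey's theorem, there is an infinite set of indices on which the answer is constant. If it is always no, $\cG$ has arbitrarily large stars, and Theorem~\ref{thm:star}(a) rules out (i). If it is always yes, the $g_j$ and their complements cut out all prefixes and suffixes of these points, and Theorem~\ref{thm:ordered}(a) rules out (i).
\end{proof}

\section{Other Related Work}\label{sec:other}

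\textbf{Decoupled classifiers.}
Training one model per group is an established way to avoid interference between disjoint groups \cite{dwork,ustun}. Theorem~\ref{thm:star}(a) shows that the sample cost of decoupling is unavoidable for a star. Part (b) shows that it need not be paid for every intersection of groups.

\textbf{Partial feedback.}
Fair decision-making with selectively observed outcomes is studied in \cite{bechavod,kilbertus}, and false discovery control in this setting in \cite{kmc,gu}. The centered star number also appears in mistake bounds for self-directed apple tasting \cite{devale}. None of these works asks for exact group-wise monotonicity.

\textbf{Hardness of thresholds.}
Thresholds also separate private learning from ordinary learning, with a cost governed by $\log^*N$ \cite{bun,alon}. The lower bound of \cite{alon} uses Ramsey's theorem. Lemma~\ref{lem:contract} uses a random path in a mistake tree \cite{littlestone} instead. Its second step is the classical argument that smooth functions change slowly along martingales \cite{pisier}.

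\section{Discussion and Conclusion}

Whether retraining can be made harmless depends on the family of protected groups, and VC dimension does not capture this dependence. We close with some consequences and limitations.

\textbf{Choosing the protected groups.}
A requirement that covers both sides of every real cutoff forbids learning. Recording the attribute with any finite precision removes the obstruction, and the sample cost then grows only as the logarithm of the number of recorded bits. The expensive families are those in which many groups have members of their own.

\textbf{Exact and approximate guarantees.}
Theorems~\ref{thm:rigid} and~\ref{thm:ordered}(a) concern zero harm. The main term in the proof of Theor~\ref{thm:ordered}(b) makes the expected harm exponentially small in the sample size, independently of $N$. The star lower bound, in contrast, survives a tolerance of $\eps/s$. All our guarantees are in expectation, so a particular run can still hurt a group. Theorem~\ref{thm:deploy}(b) assumes that $\alpha$ is the break-even default rate of the revenue metric.

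\textbf{Limitations.}
We do not close the gap between $s$ and $s^3$, or the $\log\log\log N$ gap for one attribute. We do not know whether doubly logarithmic dependence on $N$ is possible for two attributes. By Remark~\ref{rem:nested}, Corollary~\ref{cor:finite} fails without closure under complements, and we do not characterize the remaining infinite families. Finally, our updates are not designed to be computationally efficient, and the uniform exploration in Algorithm~\ref{alg} costs a factor of $1/\eps$ that we have not tried to reduce.

\end{document}
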